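# Generalization to Unobserved Features by Low-Dimensional Embedding: A Cubic Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that instances are embedded in $\mathbb R^k$ on the basis of $n$ random features, and that a new feature is then predicted by a linear classifier on top of the embedding. We show that $\tilde O(k^3/\varepsilon^2)$ observed features determine the error on unobserved features to within $\varepsilon$, simultaneously for *all* embeddings. Neither the number of instances nor the complexity of the encoder enters the bound, and the exponent three is optimal. For linear encoders on $\mathbb R^d$ with $d\ge 2k$, the best algorithm needs $\tilde\Theta(k^2\min\{d,\rho k\}/\varepsilon^2)$ features for small $\varepsilon$, where $\rho\ge1$ measures how little the features share their instances. For large $d$, the cubic lower bound persists even if the learner may output a linear encoder of any dimension polynomial in $k$.

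**Keywords:** unobserved features, representation learning, learning to learn, linear probes, minimax bounds

## 1. Introduction

A representation of data is usually built with some attributes in view and later used to predict others. Krupka and Tishby (2008) turned this into a statistical problem by holding the instances fixed and drawing the *features* at random. They proved that every clustering is about as informative on unobserved features as on observed ones, once the number of observed features passes a threshold that does not depend on the number of instances. They left open the case in which each instance is represented by a short vector. They also asked for a theory that covers new features and new instances together.

We study these questions for vectors in $\mathbb R^k$ read by linear classifiers. If features are called tasks, this is the standard model of learning a shared representation. Its distribution-free bounds on the number of tasks grow with the size of the encoder class (Baxter, 2000). For linear encoders from $\mathbb R^d$ to $\mathbb R^k$, the best bound we know of is $\tilde O(dk^2/\varepsilon^4)$ (Aliakbarpour et al., 2024). One would like to know whether the factor $d$ is needed, and whether the second factor of $k$ is needed when the encoder has only $dk$ parameters.

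We answer both questions. When the features share their instances, the factor $d$ can be replaced by $k$, and the encoder can be an arbitrary function. The second factor of $k$ cannot be removed by any algorithm. In particular, learning a $k\times 2k$ matrix can take about $k^3$ tasks, even with unlimited data on each. Table 1 lists the results.

| Goal | Number of observed features | Source |
|---|---|---|
| Estimate the unobserved error of all embeddings | $\tilde\Theta(\rho k^3/\varepsilon^2)$ | Theorems 4, 7 |
| Learn a nearly optimal linear encoder | $\tilde\Theta(k^2\min\{d,\rho k\}/\varepsilon^2)$ | Theorems 6, 7 |
| The same with output dimension $\mathrm{poly}(k)$, for $\rho=1$, unrestricted $d$ and $\varepsilon=1/\mathrm{polylog}(k)$ | $\tilde\Theta(k^3)$ | Theorems 6, 8 |
| Match the best embedding without outputting one, for $\rho=1$ | $\tilde O(k/\varepsilon^2)$ | Proposition 10 |

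Table 1: Summary. A tilde hides powers of the logarithm of the displayed quantity. The lower bounds apply for $\varepsilon\le1/\mathrm{polylog}(k)$. The value $\rho=1$ means that all features are measured on the same instances.

Section 2 gives the upper bounds and Section 3 the lower bounds. Section 4 adds unobserved instances. Earlier work is reviewed in Section 5, and open problems are stated in Section 6. The longer proofs are in Appendix A, and Appendix B collects the notation.

## 2. Feature Generalization of Embeddings

Fix a set $[m]$ of instances, with $m$ arbitrarily large. A feature $q$ consists of values $x_q[z]\in[0,1]$ for $z\in[m]$, and a distribution $\mu_q$ over the instances on which it is measured. We read $x_q[z]$ as the probability that $z$ has label 1. The observed features $q_1,\dots,q_n$ are independent draws from an unknown distribution $\mathcal D$. Until Section 4, the learner knows each observed feature completely.

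An *embedding* is any map $\phi:[m]\to\mathbb R^k$. A *classifier* is a function $h(t)=\mathbf 1[\langle w,t\rangle>s]$ on $\mathbb R^k$. When the instances come with input vectors $\zeta_z\in\mathbb R^d$, we write $\Phi_{d,k}$ for the class of *linear encoders* $z\mapsto B\zeta_z$ with $B\in\mathbb R^{k\times d}$. The letter $C$ denotes positive absolute constants.

**Definition 1** *The error of $\phi$ on feature $q$ is*
$$L(\phi,q)=\min_h\ \mathbf E_{z\sim\mu_q}\big|h(\phi(z))-x_q[z]\big|.$$
*The **observed error** and the **unobserved error** of $\phi$ are*
$$L_{ob}(\phi)=\frac1n\sum_{i=1}^nL(\phi,q_i),\qquad L_{un}(\phi)=\mathbf E_{q\sim\mathcal D}\,L(\phi,q).$$

**Definition 2** *The distribution $\mathcal D$ has **spread** at most $\rho$ if there is a strictly positive distribution $\mu$ on $[m]$ such that*
$$\mathbf E_{q\sim\mathcal D}\,\rho_q\le\rho,\qquad\text{where }\rho_q=\sum_z\frac{\mu_q(z)^2}{\mu(z)}.$$

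In the model of Krupka and Tishby every $\mu_q$ is uniform, so $\rho=1$. If each movie is rated by at least a fraction $1/\rho$ of the users, and $\mu_q$ is uniform on those users, the spread is at most $\rho$.

We use three standard facts.

**(F1)** Let $\mathcal H$ be a class of $\{0,1\}$-valued functions of VC dimension at most $v\ge1$, let $a$ be a real function, and let $z_1,\dots,z_M$ be i.i.d. Then
$$\mathbf E\sup_{h\in\mathcal H}\Big(\frac1M\sum_ja(z_j)h(z_j)-\mathbf E[ah]\Big)^2\le\frac{Cv\,\mathbf E[a^2]}M$$
(van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1). Classifiers on $\mathbb R^k$ have VC dimension $k+1$. The fact applies to our loss because $|h-x|=x+(1-2x)h$.

**(F2)** A list of $N$ real polynomials of degree at most $g\ge1$ in $v$ variables has at most $(8egN)^v$ sign vectors in $\{-,0,+\}^N$ (Warren, 1968; Alon, 1995).

**(F3)** Given $t_1,\dots,t_M\in\mathbb R^k$, form the matrix whose rows are the vectors $(t_j,1)$ and the standard basis of $\mathbb R^{k+1}$. The signs of its maximal minors determine the set of labelings of $t_1,\dots,t_M$ by classifiers (Björner et al., 1999, Section 3.5). There are at most $(M+1)^{k+1}$ such minors, each of degree at most $k$ in the coordinates of the points.

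These facts first give a bound that depends on the size of the encoder.

**Lemma 3** *For every $\mathcal D$,*
$$\mathbf E\sup_{\phi\in\Phi_{d,k}}|L_{ob}(\phi)-L_{un}(\phi)|\le C\sqrt{\frac{dk^2\log(2n)}n}.$$

**Proof** By symmetrization, the left side is at most $\frac2n\mathbf E\sup_\phi|\sum_i\sigma_iL(\phi,q_i)|$, where the $\sigma_i$ are independent uniform signs. Fix the features and draw $n$ instances from each $\mu_{q_i}$. Let $\hat L_i(\phi)$ be the least error of a classifier on the $i$th sample. By (F1), $|L(\phi,q_i)-\mathbf E\hat L_i(\phi)|\le C\sqrt{k/n}$ for every $\phi$.

By Jensen's inequality, it remains to bound $\mathbf E_\sigma\sup_\phi|\sum_i\sigma_i\hat L_i(\phi)|$ for fixed samples. By (F3), the vector $(\hat L_i(\phi))_i\in[0,1]^n$ is determined by the signs of at most $n(n+1)^{k+1}$ polynomials of degree at most $k$ in the $dk$ entries of $B$. By (F2), it takes at most $\exp(Cdk^2\log(2n))$ values. Hoeffding's inequality and a union bound finish the proof. ■

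Lemma 3 covers arbitrary embeddings only by taking $d=m$. The next theorem removes this dependence.

**Theorem 4 (Generalization)** *If $\mathcal D$ has spread at most $\rho$, then*
$$\mathbf E\sup_{\phi:[m]\to\mathbb R^k}|L_{ob}(\phi)-L_{un}(\phi)|\le C\sqrt{\frac{\rho k^3\log^3(2n)}n}.$$

The proof is in Appendix A.1. Since the supremum is over all maps, the theorem applies to the output of any training procedure, with a network of any size.

**Definition 5** *For a class $\Phi$ of embeddings, let $L^*(\Phi)=\min_{\phi\in\Phi}L_{un}(\phi)$. An **observed error minimizer** is any $\hat\phi\in\arg\min_{\phi\in\Phi}L_{ob}(\phi)$.*

**Theorem 6 (Achievability)** *Let $\mathcal D$ have spread at most $\rho$, and let $\Phi$ be any class of embeddings into $\mathbb R^k$. With probability at least $1-\delta$, every observed error minimizer satisfies*
$$L_{un}(\hat\phi)\le L^*(\Phi)+C\sqrt{\frac{\rho k^3\log^3(2n)+\log(1/\delta)}n}.$$
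*For $\Phi=\Phi_{d,k}$, the factor $\rho k^3$ can be replaced by $k^2\min\{d,\rho k\}$.*

**Proof** The excess error is at most $2\sup_\Phi|L_{ob}-L_{un}|$. Changing one feature changes this supremum by at most $1/n$. By McDiarmid's inequality, with probability at least $1-\delta$ it exceeds its mean by at most $\sqrt{\log(1/\delta)/(2n)}$. Theorem 4 and Lemma 3 bound the mean. ■

### 2.1 Toy Examples

**Example 1** *A clustering into $k$ groups is an embedding whose values are the standard basis vectors. A classifier can assign any label to each cluster, so $L(\phi,q)$ is the error of a majority vote within clusters.*

**Example 2** *Some sharing of instances is necessary. Split the instances into $N$ equal groups, put one balanced binary feature on each group, and let $\mathcal D$ be uniform. The spread is $N$. Consider the embedding into $\mathbb R$ that copies the label on the observed groups and is zero elsewhere. It has $L_{ob}=0$ and $L_{un}\ge\frac12(1-n/N)$.*

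## 3. Lower Bounds

The cube in Theorem 4 comes from counting point configurations, a method that often overestimates. Here it gives the right answer. The algorithms below may be randomized and computationally unbounded.

**Theorem 7 (Optimality)** *Let $k\ge32$, $d\ge2k$, $\rho\ge1$ and $n\ge1$. There is a set of instances with inputs in $\mathbb R^d$ with the following property. For every algorithm that returns $\hat\phi\in\Phi_{d,k}$, there is a distribution $\mathcal D$ of spread at most $\rho$ such that, with probability at least $1/8$,*
$$L_{un}(\hat\phi)\ge L^*(\Phi_{d,k})+\frac1{C\log^5k}\min\Bigg\{1,\sqrt{\frac{k^2\min\{d,\rho k\}}n}\Bigg\}.$$

Thus Theorem 6 is tight for linear encoders in all four parameters $n,k,d,\rho$, up to logarithms. Applying Theorem 7 to an observed error minimizer, with $d\ge2\rho k$, shows that Theorem 4 is tight as well.

One might hope to avoid the bound by learning a wider representation than the one used as a benchmark. When $d$ is large, a polynomial increase in width does not help.

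**Theorem 8 (Wider encoders)** *Let $k\le k'\le2^{k/16-4}$. There are a dimension $d$ and a set of instances with inputs in $\mathbb R^d$ with the following property. For every algorithm that returns $\hat\phi\in\Phi_{d,k'}$ from $n\le k^3/(C\log^3k')$ features, there is a distribution $\mathcal D$ of spread $1$ such that, with probability at least $1/8$,*
$$L_{un}(\hat\phi)\ge L^*(\Phi_{d,k})+\frac1{C\log^3k'}.$$
*Here $\hat\phi$ is evaluated with classifiers on $\mathbb R^{k'}$.*

Both theorems rest on one construction, given in Appendices A.2–A.5. An encoder stores a table with about $k\times k$ real entries, and each entry stores about $k$ symbols. A feature asserts the value of one symbol. To classify it well, the weight vector must look up the entry, write out its symbols, and exhibit the asserted one. Error-correcting codes make any false step visible on an inverse polylogarithmic fraction of the instances. Hence the encoder can be good or bad on about $k^3$ features independently, and a learner has to observe most of them.

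## 4. Unobserved Instances

Suppose now that the learner sees only $M$ independent examples of each feature. An example of $q$ is an instance $z\sim\mu_q$ together with a Bernoulli label of mean $x_q[z]$. The learner chooses a linear encoder and $n$ classifiers that minimize the total number of training errors. It keeps the encoder. For a new feature $q\sim\mathcal D$, it fits a classifier by minimizing the errors on $M$ examples of $q$.

**Theorem 9** *If $\mathcal D$ has spread at most $\rho$, the expected error of this procedure on a fresh example of the new feature is at most*
$$L^*(\Phi_{d,k})+C\sqrt{\frac{k^2\min\{d,\rho k\}\log^3(2n)}n}+C\sqrt{\Big(\frac kM+\frac{dk}{nM}\Big)\log(2nM)}.$$

**Proof** Given the observed features, the $nM$ examples are independent. The predictions on them are determined by the signs of $nM$ quadratic polynomials in $dk+n(k+1)$ parameters. By symmetrization and (F2), the last term of the bound controls the expected uniform deviation of the average training error from its conditional mean.

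Minimizing over the $n$ classifiers cannot increase a uniform deviation, and it turns the conditional mean into $L_{ob}(\phi)$. So the chosen encoder minimizes $L_{ob}$ up to twice this deviation. Lemma 3 and Theorem 4 transfer the conclusion to $L_{un}$. By (F1), fitting the final classifier adds at most $C\sqrt{k/M}$. ■

The size $dk$ of the encoder is therefore paid for by the *total number of examples*. Once $d>\rho k$, a larger encoder requires no additional features.

### 4.1 Prediction Without a Fixed Embedding

Far fewer features suffice if the learner does not have to output an encoder.

**Proposition 10** *Suppose that $\mu_q=\mu$ for all $q$. There is a randomized predictor that receives $n$ observed features and the values of a new feature on $n$ random instances, and whose expected error on a fresh instance is at most*
$$\min_{\phi:[m]\to\mathbb R^k}L_{un}(\phi)+C\sqrt{k\log(2n)/n}.$$

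**Proof** Let $q_0$ be the new feature, $z_0$ the test instance and $z_1,\dots,z_n$ the labeled instances. The predictor knows the matrix $(x_{q_i}[z_j])_{0\le i,j\le n}$ except for its $(0,0)$ entry. Let $\mathcal M$ be the set of all matrices $(\mathbf 1[\langle w_i,t_j\rangle>s_i])_{i,j}$ with $w_i,t_j\in\mathbb R^k$. By (F2), $\log|\mathcal M|\le Ckn\log(2n)$.

Order the $(n+1)^2$ positions uniformly at random. Run randomized exponential weights over $\mathcal M$ in this order, and output its prediction on reaching $(0,0)$. If continued to the end, the run would have expected regret at most $(n+1)\sqrt{\log|\mathcal M|/2}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

The law of the data, the law of the order and the set $\mathcal M$ are invariant under row and column permutations. Hence all positions have the same expected loss. Finally, every fixed $\phi$, with the best classifier for each feature, gives a member of $\mathcal M$ whose expected average loss is $L_{un}(\phi)$. ■

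## 5. Related Work

The framework is that of Krupka and Tishby (2008). So is the idea of eliminating the number of instances by passing to a random subset of them, which appears in the proof of their Theorem 3. A single subset would give $\varepsilon^{-4}$ in our problem. To obtain $\varepsilon^{-2}$ we telescope over subset sizes, as in chaining and multilevel Monte Carlo (Giles, 2008). Related sampling arguments estimate the optimal value of dense constraint problems over finite alphabets (Alon et al., 2003; Bernasconi et al., 2026). The counting of point configurations through (F2) and (F3) is due to Goodman and Pollack (1986).

Baxter (2000) bounded the number of random tasks by the capacity of the representation class. Maurer et al. (2016) used Gaussian complexities, and obtained dimension-free bounds under norm and Lipschitz constraints. Tripuraneni et al. (2020) and Du et al. (2021) charge the encoder to the total number of examples, as Theorem 9 does. They assume a correct shared representation and a diversity condition on the tasks. We instead assume random tasks with overlapping instances.

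The closest result is that of Aliakbarpour et al. (2024), who study linear encoders and halfspaces with no restriction on the spread. They prove that $\tilde O(dk^2/\varepsilon^4)$ tasks suffice to learn an encoder, and that $O(d)$ suffice for an improper learner. Theorems 7 and 9 give the rate $\tilde\Theta(dk^2/\varepsilon^2)$ in this model, so the gap between proper and improper learning is real. Proposition 10 is a simple counterpart of their improper result. It uses the sign-matrix count of Srebro et al. (2004).

Our lower bounds borrow three general ideas. Storing many bits in one real parameter is used in VC dimension lower bounds for deep networks (Bartlett et al., 1998). Checking a proposed row of a table against an encoding is familiar from Merlin–Arthur communication (Aaronson and Wigderson, 2009). Using codes to expose violated constraints is basic to probabilistically checkable proofs. Here all three are carried out by the choice of a best halfspace.

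## 6. Discussion

When features share their instances, the width of a representation is enough to control its generalization to new features. The number of features required is cubic in the width. It can be far smaller than the number of parameters of the encoder, and it can also be larger by a factor of nearly $k$.

The lower bounds are worst-case statements, and they use high numerical precision. This is unavoidable. If the coordinates of the embedding are restricted to a fixed set of $2^b$ values, the count in Appendix A.1 becomes $2^{bkM}$. Theorem 4 then holds with $bk^2$ in place of $k^3$.

### 6.1 Further Research

Theorems 7 and 8 constrain algorithms that return linear encoders. For an algorithm that may return an arbitrary embedding, we have shown that $\tilde O(k^3/\varepsilon^2)$ features suffice and that uniform convergence cannot give less. We do not know whether another method does better.

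The dimension $d$ in Theorem 8 is exponential in a power of $k$, and it would be useful to make it polynomial. Our proofs also leave open the lower bound at constant $\varepsilon$, and the correct exponent for convex losses such as the logistic loss.

## Appendix A. Proofs

### A.1 Proof of Theorem 4

**Proof outline.** We write $L(\phi,q)$ as a sum of expected corrections, one for each doubling of a sample of instances. At sample size $M$, the correction has second moment $O(\rho k/M)$. On such a sample there are only $\exp(\tilde O(k^2M))$ distinguishable embeddings. The factors of $M$ cancel, so each level contributes $\tilde O(\sqrt{\rho k^3/n})$.

**Detailed proof.** Take $\mu$ from Definition 2 and put $\omega_q=\mu_q/\mu$, so that $\mathbf E_\mu\omega_q^2=\rho_q$. Let $\mathbf z=(z_1,z_2,\dots)$ be i.i.d. from $\mu$, and define
$$L_M(\phi,q)=\min_h\frac1M\sum_{j=1}^M\omega_q(z_j)\,\big|h(\phi(z_j))-x_q[z_j]\big|.$$
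The same sequence $\mathbf z$ serves all features. Two minima differ by at most the uniform distance between their objectives. So (F1) gives, for every fixed $\phi$ and $q$,
$$\mathbf E_{\mathbf z}\big(L_M(\phi,q)-L(\phi,q)\big)^2\le Ck\rho_q/M.\tag{1}$$

Let $J=\lceil\log_2n\rceil$, $\Delta_0=L_1$, and $\Delta_j=L_{2^j}-L_{2^{j-1}}$ for $1\le j\le J$. By (1) and the bound $L_1\le\omega_q(z_1)$,
$$\mathbf E_{\mathbf z}\Delta_j(\phi,q)^2\le Ck\rho_q2^{-j},\qquad\Big|L(\phi,q)-\sum_{j=0}^J\mathbf E_{\mathbf z}\Delta_j(\phi,q)\Big|\le C\sqrt{\frac{k\rho_q}n}.\tag{2}$$

Fix $q_1,\dots,q_n$ and put $\hat\rho=\frac1n\sum_i\rho_{q_i}$. Fix also a level $j$, put $M=2^j$, and consider the vector
$$a(\phi,\mathbf z)=\big(\Delta_j(\phi,q_i)\big)_{i\le n}\in\mathbb R^n.$$
For fixed $\mathbf z$, it depends on $\phi$ only through the set of labelings of $\phi(z_1),\dots,\phi(z_M)$ by classifiers. Apply (F3) and (F2), with the $kM$ coordinates of these points as variables. As $\phi$ varies, $a(\phi,\mathbf z)$ takes at most
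$$N_j=\big(8ek(M+1)^{k+1}\big)^{kM}\le\exp\big(Ck^22^j(j+1)\big)$$
values.

For a uniform sign vector $\sigma\in\{-1,1\}^n$, let
$$Y(\mathbf z,\sigma)=\max_\phi\frac{|\langle\sigma,a(\phi,\mathbf z)\rangle|}{\|a(\phi,\mathbf z)\|_2},$$
with $0/0=0$. Hoeffding's inequality gives $\Pr_\sigma(Y>t)\le2N_je^{-t^2/2}$, and hence $\mathbf E_\sigma Y^2\le2\log(2N_j)+2$. By the Cauchy–Schwarz inequality and (2), every $\phi$ satisfies
$$\big|\langle\sigma,\mathbf E_{\mathbf z}a(\phi,\mathbf z)\rangle\big|\le\mathbf E_{\mathbf z}\big[Y\,\|a(\phi,\mathbf z)\|_2\big]\le\big(\mathbf E_{\mathbf z}Y^2\big)^{1/2}\big(Cnk\hat\rho\,2^{-j}\big)^{1/2}.$$
The right side does not involve $\phi$. Taking the supremum, and then using Jensen's inequality in $\sigma$, we obtain
$$\mathbf E_\sigma\sup_\phi\Big|\sum_i\sigma_i\,\mathbf E_{\mathbf z}\Delta_j(\phi,q_i)\Big|\le C\sqrt{n\hat\rho k^3(j+1)}.$$

The remainders in (2) sum over $i$ to at most $C\sqrt{nk\hat\rho}$. Adding the levels gives
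$$\mathbf E_\sigma\sup_\phi\Big|\sum_i\sigma_iL(\phi,q_i)\Big|\le C\sqrt{n\hat\rho k^3}\,(J+1)^{3/2}.$$
The theorem follows by symmetrization, since $\mathbf E\sqrt{\hat\rho}\le\sqrt\rho$. ■

### A.2 Storing a Table in a Subspace

We begin with a standard code.

**Lemma 11** *For every $N\ge1$ there is a matrix $G_N\in\{0,1\}^{5N\times N}$ that has rank $N$ over $\mathbb R$ after the deletion of any set of fewer than $N$ rows.*

**Proof** Choose the entries uniformly. For a nonzero $x\in\mathbb F_2^N$, Hoeffding's inequality shows that $G_Nx$ has weight below $N$ with probability at most $e^{-0.9N}<2^{-N}$. So for some matrix this happens for no $x$. After fewer than $N$ deletions, that matrix still has rank $N$ over $\mathbb F_2$, and therefore has an odd maximal minor. ■

**Parameters.** Let $\ell\ge1$ be an integer with $16(\ell+1)\le k$. Let $r\ge1$ be the largest integer with $8(r+\ell)2^r\le k$. Put $\kappa=2^r$ and $G=G_\kappa$. Then
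$$\kappa\ge\frac k{C(\ell+\log k)}.\tag{3}$$
Coordinates are numbered from zero, and $j(t)$ is the $t$th binary digit of $j$.

Let $\Sigma=\{0,\dots,2^\ell-1\}$. An *address* is a triple $i=(a,b,c)\in\{0,\dots,\kappa-1\}^3$. A *table* $\theta$ assigns a symbol $\theta_i\in\Sigma$ to every address. We write $\theta_{ab}\in\Sigma^\kappa$ for the vector obtained by varying $c$.

Let $F$ be the set of $\beta\in\mathbb R^\kappa$ for which fewer than $\kappa$ coordinates of $G\beta$ lie outside $\{0,\dots,2^{r+\ell}-1\}$. It contains $\Sigma^\kappa$. It is finite, because by Lemma 11 the remaining coordinates determine $\beta$. We can therefore fix $\xi\in\mathbb R^\kappa$ such that
$$\beta\mapsto\langle\xi,\beta\rangle\text{ is injective on }F.\tag{4}$$

**Variables.** Write a vector of $\mathbb R^{k+\kappa}$ as $u=(p,y,v)$, with $p\in\mathbb R^{k-\kappa}$ and $y,v\in\mathbb R^\kappa$. The first coordinate of $p$ is $p_0$. Among its other coordinates we reserve disjoint blocks
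$$\chi\in\mathbb R^\ell,\qquad\beta,\ f^0,\dots,f^{r-1},\ g^0,\dots,g^{r-1}\in\mathbb R^\kappa,\qquad\pi^0,\dots,\pi^{r+\ell-1}\in\mathbb R^{5\kappa}.$$
They fit because $1+\ell+(7r+5\ell+2)\kappa\le8(r+\ell)\kappa\le k$. For each table, define the $k$-dimensional subspace
$$V_\theta=\{(p,y,v):v=A_\theta y\},\qquad(A_\theta)_{ba}=\langle\xi,\theta_{ab}\rangle.$$

**Queries.** A *condition* is a system of homogeneous linear equations in $u$. A *query* is a set of conditions, of one of the following kinds.

For an address $i=(a,b,c)$ and a symbol $\nu\in\Sigma$, the *reading query* $(i,\nu)$ contains the fixed condition
$$\sum_jy_j=p_0,\qquad G\beta=\sum_t2^t\pi^t,\qquad v-\langle\xi,\beta\rangle\mathbf 1=\sum_tf^t,\qquad\beta-\Big(\sum_t2^t\chi_t\Big)\mathbf 1=\sum_tg^t.$$
It also contains the following, each counted as a separate condition for each digit $t$:

- $y_j=0$ for all $j$ with $j(t)\ne a(t)$;
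- $f^t_j=0$ for all $j$ with $j(t)=b(t)$;
- $g^t_j=0$ for all $j$ with $j(t)=c(t)$;
- $\chi_t=\nu(t)\,p_0$.

Next let $R=\lceil\log_2k\rceil$. For $\lambda\in\{1,\dots,2R\}^R$ put $\psi_j(\lambda)=\prod_t\lambda_t^{j(t)}$. There are two *anchor queries* for each $\lambda$. The first requires $y=v=0$ and $p_j=p_0\psi_j(\lambda)$ for all $j$. The second requires $y_j=p_0\psi_j(\lambda)$ for all $j$.

We express the first anchor by the condition $y=v=0$ and one condition for each digit $t$, namely $p_j=\lambda_tp_{j-2^t}$ for all $j$ with $j(t)=1$. We express the second by $y_0=p_0$ and the corresponding digit conditions on $y$.

Although there are many queries, together they use only
$$S\le4R^2+6r+2\ell+3$$
distinct conditions.

An *answer* to a query is a vector $u$ with $p_0=1$ that satisfies its conditions. For a reading query we also require that fewer than $\kappa$ entries of $\pi=(\pi^t)_t$ lie outside $\{0,1\}$. Such an answer is *perfect* if there are no exceptional entries. All answers to anchors count as perfect.

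**Lemma 12**

1. *Every answer to $((a,b,c),\nu)$ satisfies $y=e_a$, $\beta\in F$, $v_b=\langle\xi,\beta\rangle$ and $\beta_c=\nu$.*
2. *$V_\theta$ contains perfect answers to all anchors and to all queries $(i,\theta_i)$.*
3. *Suppose that $\dim V\le k$ and that $V$ contains answers to more than $3/4$ of the anchors. Then for each $i$, it contains an answer to $(i,\nu)$ for at most one $\nu$.*

**Proof** (1) The digit conditions force $y$ to vanish outside coordinate $a$, and its coordinates sum to 1. All $f^t$ vanish at $b$, and all $g^t$ vanish at $c$. This gives $v_b=\langle\xi,\beta\rangle$ and $\beta_c=\sum_t2^t\nu(t)=\nu$. The exceptional entries of $\pi$ affect fewer than $\kappa$ coordinates of $G\beta$, so $\beta\in F$.

(2) In $V_\theta$ the parts $p$ and $y$ are free, and $y=0$ implies $v=0$. This handles the anchors. For $(i,\theta_i)$, take $p_0=1$, $y=e_a$, $v=A_\theta e_a$ and $\beta=\theta_{ab}$. Let $\chi$ and $\pi$ hold the binary digits of $\theta_i$ and of $G\beta$. The vector $v-\langle\xi,\beta\rangle\mathbf 1$ vanishes at $b$. For $j\neq b$, place its $j$th coordinate in $f^t$, where $t$ is the first digit in which $j$ and $b$ differ. Set the other entries of the $f^t$ to zero. Construct the $g^t$ from $\beta-\theta_i\mathbf 1$ in the same way.

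(3) The space $V$ answers more than half of the anchors of each kind. A nontrivial linear combination of the $\psi_j$ is a nonzero polynomial of degree at most $R$. By the Schwartz–Zippel lemma, it vanishes for at most a fraction $R/(2R)$ of the $\lambda$. So the answers of the first kind span $\mathbb R^{k-\kappa}\times\{0\}\times\{0\}$, and the $y$-parts of those of the second kind span $\mathbb R^\kappa$.

Consequently $u\mapsto(p,y)$ maps $V$ onto $\mathbb R^k$, and it is injective because $\dim V\le k$. As $V$ contains every $(p,0,0)$, the part $v$ of a vector of $V$ is determined by its part $y$. By part 1, two answers with the same address have the same $y$, hence the same $v_b$. By (4) they have the same $\beta$, and so the same $\nu$. ■

### A.3 From Queries to Features

We now build one set of instances on which every query becomes a feature. Fix one perfect answer for each pair of a table and a query in Lemma 12(2), and call these finitely many vectors *designated*. The construction has a scale parameter $\Lambda\ge2$.

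**Lemma 13** *There is $\gamma\ge1/(C(\ell+\log k)^3)$ with the following property. For every $\Lambda\ge2$ there are instances with inputs in $\mathbb R^{k+\kappa}$, and a binary feature for each query $q$, with $\mu_q$ uniform. A classifier $\mathbf 1[\langle u,\zeta\rangle>s]$ with $s<0$ is never better than the constant $0$. For $s\ge0$ its error is*
$$L_q^0+\gamma\,\mathrm{pen}_q(u,s),$$
*where $L_q^0$ does not depend on $(u,s)$, and:*

1. *$\mathrm{pen}_q(u,s)\ge0$ and $\mathrm{pen}_q(0,s)=1$.*
2. *If $u$ is a designated answer to $q$ and $1\le x\le2$, then $\mathrm{pen}_q(xu,1/2)=0$.*
3. *Suppose that $\mathrm{pen}_q(u_\Lambda,s_\Lambda)<1$ along a sequence $\Lambda\to\infty$. Then $p_0(u_\Lambda)\ne0$, the vectors $u_\Lambda/p_0(u_\Lambda)$ are bounded, and all their limit points are answers to $q$.*

**Proof** A *test* is a linear functional $u\mapsto\langle u,\tau\rangle$. It *fires* if $|\langle u,\tau\rangle|>s$. Let $H=G_{k+\kappa}$, and let $\Pi\le k$ be the number of entries of $\pi$. Choose $\eta>0$ so that $\|\eta Hu\|_\infty\le1/4$ for all designated $u$. We use four groups of tests:

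- **(T1)** $\Pi+\kappa$ copies of $p_0$.
- **(T2)** The pair $\Lambda\pi^t_j$ and $\Lambda(\pi^t_j-p_0)$, for each entry of $\pi$.
- **(T3)** For each of the $S$ conditions, the coordinates of $\Lambda HEu$. Here $E$ is the orthogonal projection whose kernel is the solution space of the condition.
- **(T4)** The coordinates of $\eta Hu$.

The total number of tests is $T\le CkS$.

Each test $\tau$ gives four instances, with inputs $\tau,-\tau,\tau,-\tau$. A feature treats the test in one of three ways:

| Treatment | Labels | Number of errors when $s\ge0$ |
|---|---|---|
| penalize | $0,0,0,0$ | $2\cdot\mathbf 1[\text{fires}]$ |
| reward | $1,1,1,1$ | $2+2\cdot\mathbf 1[\text{does not fire}]$ |
| ignore | $0,0,1,1$ | $2$ |

We add $4T$ instances with input $0$, which every feature labels $0$. A negative threshold misclassifies all of these, whereas the constant $0$ makes at most $4T$ errors in total.

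Put $\Pi_q=\Pi$ for reading queries and $\Pi_q=0$ for anchors. The feature of $q$ rewards $\Pi_q+\kappa$ tests of (T1). It penalizes (T4), the tests of (T3) that belong to its own conditions, and (T2) if it is a reading query. It ignores the rest. Its error has the stated form with $\gamma=\kappa/(4T)$ and
$$\kappa\cdot\mathrm{pen}_q(u,s)=(\Pi_q+\kappa)\mathbf 1[|p_0|\le s]+\#\{\text{penalized tests that fire}\}-\Pi_q.$$
The bound on $\gamma$ follows from (3) and the bound on $S$.

If $|p_0|\le s$, the penalty is at least 1, with equality at $u=0$. Otherwise replace $(u,s)$ by $(u/p_0,s/|p_0|)$, which does not change the set of tests that fire. Now $p_0=1$ and $s<1$. Since $\Lambda\ge2$, at least one test of each pair in (T2) fires. This proves part 1.

For $xu$ as in part 2 and $s=1/2$, the tests (T1) fire. The only penalized tests that fire are one from each pair in (T2), and only for a reading query. This proves part 2.

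For part 3, normalize as above. A penalty below 1 means that fewer than $\kappa$ penalized tests in (T3) and (T4) fire. By Lemma 11, there is a number $C_H$ such that $\|x\|\le C_H$ whenever fewer than $\kappa$ coordinates of $Hx$ exceed 1 in absolute value. Hence $\|u\|\le C_H/\eta$, and $\|Eu\|\le C_H/\Lambda$ for every condition of $q$. For a reading query, both tests fire in fewer than $\kappa$ pairs of (T2). All other entries of $\pi$ are within $1/\Lambda$ of $\{0,1\}$. Letting $\Lambda\to\infty$ proves the claim. ■

### A.4 Proof of Theorem 7

Take $\ell=1$. If an encoder on $\mathbb R^{k+\kappa}$ has row space $V$, the classifiers available on top of it are those with $u\in V$. Its error on $q$ is therefore $L_q^0+\gamma P(V,q)$, where
$$P(V,q)=\min_{u\in V,\ s\ge0}\mathrm{pen}_q(u,s)\in[0,1].$$

**Choice of $\Lambda$.** For all large $\Lambda$, every $V$ of dimension at most $k$ satisfies one of the following:

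- **(a)** $P(V,q)=1$ for at least a quarter of the anchors.
- **(b)** For every $i$, $P(V,(i,0))=1$ or $P(V,(i,1))=1$.

Suppose not. There are finitely many queries, so along some sequence $\Lambda\to\infty$ a fixed set of queries has $P(V_\Lambda,q)<1$. This set contains more than $3/4$ of the anchors and both readings of one address. By Lemma 13(3), along a subsequence the normalized minimizers converge to answers. The limits span a space of dimension at most $k$, because rank cannot increase in a limit. This contradicts Lemma 12(3).

Fix such a $\Lambda$. By Lemma 13(2), $P(V_\theta,\cdot)$ vanishes on the anchors and on the queries $(i,\theta_i)$. By (b), it equals 1 on the queries $(i,1-\theta_i)$.

**Copies.** Take $N=\min\{\lfloor\rho\rfloor,\lfloor d/(2k)\rfloor\}$ copies of the construction, with inputs in disjoint coordinate blocks of $\mathbb R^d$. Each feature is measured uniformly on the instances of its own copy. With $\mu$ uniform on all instances, $\rho_q=N\le\rho$. An encoder amounts to a separate choice of $V$ for each copy.

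We now let $i$ range over the $K=N\kappa^3$ addresses of all copies. For $\theta\in\{0,1\}^K$, let $\phi_\theta$ be an encoder that uses the corresponding table in each copy. We write $P(\phi,q)$ for the penalty of $\phi$ in the copy of $q$.

**Feature distributions.** Let $\alpha=\frac12\min\{1,\sqrt{K/n}\}$. The distribution $\mathcal D_\theta$ spreads mass $2/3$ uniformly over all anchors. It gives mass $(1+\alpha)/(6K)$ to each $(i,\theta_i)$ and mass $(1-\alpha)/(6K)$ to each $(i,1-\theta_i)$. Put
$$\delta_i(\phi)=P(\phi,(i,0))-P(\phi,(i,1))\in[-1,1].$$
Then
$$\mathbf E_{q\sim\mathcal D_\theta}P(\phi,q)=\bar P(\phi)+\frac\alpha{6K}\sum_i(-1)^{\theta_i}\delta_i(\phi),$$
where $\bar P$ is the mean penalty for $\alpha=0$.

Within a copy, the mean penalty for $\alpha=0$ is at least $\frac23\cdot\frac14$ in case (a) and at least $\frac13\cdot\frac12$ in case (b). So $\bar P(\phi)\ge1/6$ for every encoder. For $\phi_\theta$ we have $\bar P=1/6$ and $(-1)^{\theta_i}\delta_i=-1$. It follows that
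$$L_{un}(\hat\phi)-L^*(\Phi_{d,k})\ge\frac{\gamma\alpha}6\,Y,\qquad Y=\frac1K\sum_i\Big(1+(-1)^{\theta_i}\delta_i(\hat\phi)\Big)\in[0,2].\tag{5}$$

**Testing.** We finish with Assouad's argument. Draw $\theta$ uniformly. If $\theta$ and $\theta'$ differ only at $i$, then
$$\mathrm{KL}(\mathcal D_\theta\|\mathcal D_{\theta'})=\frac\alpha{3K}\log\frac{1+\alpha}{1-\alpha}\le\frac{\alpha^2}K.$$
By Pinsker's inequality, the laws of the $n$ observations are within total variation distance $\sqrt{n\alpha^2/(2K)}\le1/2$. Conditioning on the other coordinates of $\theta$, we obtain $\mathbf E[(-1)^{\theta_i}\delta_i(\hat\phi)]\ge-1/2$.

Thus $\mathbf EY\ge1/2$, and so $\Pr(Y\ge1/4)\ge1/8$. The last inequality holds for some fixed $\theta$ as well. Finally,
$$\gamma\ge\frac1{C\log^3k},\qquad K\ge\frac{k^2\min\{d,\rho k\}}{C\log^3k}.$$
Substituting these into (5) proves the theorem. ■

### A.5 Proof of Theorem 8

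**Proof outline.** We give every table its own block of input coordinates, and mix the blocks differently on different instances. A good classifier for $(i,\nu)$ must then draw its coordinate $p_0$ from tables with $\theta_i=\nu$. Different symbols therefore require linearly independent classifiers, and we make the alphabet larger than $k'$.

**Detailed proof.** Take $\ell=\lceil\log_2(4k')\rceil$. The hypothesis on $k'$ gives $16(\ell+1)\le k$. Let $\Theta$ be the set of tables, and identify $\mathbb R^d$ with the external direct sum $\bigoplus_{\theta\in\Theta}V_\theta$.

Put $N=2|F||\Theta|$. Choose an $N\times|\Theta|$ matrix $W$ with entries in $[1,2]$, any $|\Theta|$ rows of which are independent. A Vandermonde matrix with distinct nodes in $[1,2^{1/|\Theta|}]$ will do.

Take $N$ copies of the instances of Lemma 13, all with the same labels. Every feature is uniform on their union, so the spread is 1. In copy $j$, replace the input $\zeta$ by $(W_{j\theta}\,\mathrm{proj}_{V_\theta}\zeta)_{\theta}$. A weight vector $\mathbf u=(u_\theta)_\theta\in\mathbb R^d$ then acts on copy $j$ as the vector
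$$u^{(j)}=\sum_\theta W_{j\theta}u_\theta.$$
An encoder with row space $V$ has error $L_q^0+\gamma P(V,q)$, where now
$$P(V,q)=\min_{\mathbf u\in V,\ s\ge0}\frac1N\sum_j\mathrm{pen}_q(u^{(j)},s)\in[0,1].$$
By Lemma 13(2), the $k$-dimensional summand $V_\theta$ has $P=0$ on every query $(i,\theta_i)$.

**Claim.** *For all large $\Lambda$, every $V$ of dimension at most $k'$ and every address $i$, at most $k'$ symbols $\nu$ satisfy $P(V,(i,\nu))<1/2$.*

Suppose not. Then along a sequence $\Lambda\to\infty$ there are spaces $V_\Lambda$ that satisfy this inequality for a fixed address $i=(a,b,c)$ and a fixed set of $k'+1$ symbols. We treat these symbols one at a time, passing to subsequences as needed.

Fix one such $\nu$, with minimizers $\mathbf u\in V_\Lambda$. More than half of the copies have penalty below 1. We may assume that this set of copies is fixed. By Lemma 13(3), we may also assume that $u^{(j)}/p_0(u^{(j)})$ converges to an answer for each of them. By Lemma 12(1) and the choice of $N$, there is a set $\mathcal J$ of $|\Theta|$ copies whose limiting answers have the same block $\beta=\beta^*\in F$. It satisfies $\beta^*_c=\nu$.

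Rescale $\mathbf u$ so that $\max_{j\in\mathcal J}|p_0(u^{(j)})|=1$. Along a further subsequence, the vectors $u^{(j)}$ with $j\in\mathcal J$ converge to members of the linear space
$$U=\{u:\ y=p_0e_a,\ \ v_b=p_0\langle\xi,\beta^*\rangle\},$$
and at least one limit has $p_0\ne0$. The rows of $W$ indexed by $\mathcal J$ form an invertible matrix. Hence $\mathbf u$ converges to some $\mathbf u^\nu$. Each of its components $u^\nu_\theta$ lies in $U\cap V_\theta$, and at least one has $p_0\neq0$.

If $p_0(u^\nu_\theta)\ne0$, the equations of $U$ and $V_\theta$ give $\langle\xi,\theta_{ab}\rangle=\langle\xi,\beta^*\rangle$. By (4), $\theta_{ab}=\beta^*$, and so $\theta_i=\nu$. Thus the $k'+1$ vectors $(p_0(u_\theta^\nu))_{\theta\in\Theta}$ are nonzero and have disjoint supports. The vectors $\mathbf u^\nu$ are therefore independent. But they are limits of vectors that span at most $k'$ dimensions. This contradiction proves the claim.

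Fix $\Lambda$ as in the claim. Draw $\theta$ uniformly, let $\mathcal D_\theta$ be uniform on the $\kappa^3$ queries $(i,\theta_i)$, and let $\hat V$ be the row space of the output. The excess error over $L^*(\Phi_{d,k})$ is $\gamma Y$, where
$$Y=\kappa^{-3}\sum_iP(\hat V,(i,\theta_i))\in[0,1].$$

By (3), the hypothesis on $n$ ensures $n\le\kappa^3/2$. So at least half of the addresses are unobserved. Given the observations and the output, the symbol at an unobserved address is uniform over $2^\ell\ge4k'$ values. By the claim, its penalty is at least $1/2$ with probability at least $3/4$.

Hence $\mathbf EY\ge3/16$, and $\Pr(Y\ge1/16)\ge1/8$. The latter holds for some fixed $\theta$. Since $\gamma\ge1/(C\log^3k')$, the theorem follows. ■

## Appendix B. Notation Table

| Notation | Meaning |
|---|---|
| $m$, $n$ | Numbers of instances and of observed features |
| $k$, $d$ | Embedding dimension and input dimension |
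| $\mathcal D$ | Distribution of features |
| $x_q$, $\mu_q$ | Values and instance distribution of feature $q$ |
| $\rho$ | Spread (Definition 2) |
| $L_{ob}$, $L_{un}$ | Observed and unobserved error (Definition 1) |
| $\Phi_{d,k}$ | Linear encoders from $\mathbb R^d$ to $\mathbb R^k$ |
| $L^*(\Phi)$ | Least unobserved error in $\Phi$ (Definition 5) |
| $\theta$, $V_\theta$ | A table and the subspace that stores it |
| $\kappa$, $\ell$ | Side of a table and bits per symbol |
| $\mathrm{pen}_q$, $\gamma$ | Penalty and its weight in the error (Lemma 13) |
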